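# Coinfluence Signs Characterize $\mu$-Perceptron Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Marchand and Hadjifaradji find the skeleton of a $\mu$-perceptron network with weights in $\{-1,0,+1\}$ by means of a three-variable statistic, the coinfluence. We ask which other Boolean functions produce the same coinfluence signs as these networks. Among monotone functions there are none: a monotone function is such a network, of any depth, if and only if under every nondegenerate product distribution the three coinfluences of each triple are all positive or include two zeros. If we require only that a negative coinfluence be accompanied by two zeros, exactly one new gate appears, namely $x_1x_2\vee x_2x_3\vee x_3x_4$. We also determine the monotone functions whose coinfluences are never negative. They are the unions and the intersections of nonoverlapping perceptrons with unit weights.

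## 1 INTRODUCTION

Statistical methods for learning read-once formulas [3, 9, 10] deduce, from the shape of the target, laws obeyed by its low order statistics. For $\mu$-perceptron networks with weights in $\{-1,0,+1\}$, Marchand and Hadjifaradji [9] introduced the *coinfluence* for this purpose. It vanishes when two of the variables lie in a subnetwork that excludes the third, and strong unimodality makes it positive on the siblings of a majority-like gate. We ask the converse question. Could a target with other weights, other gates or shared variables obey the same sign rule under all product distributions? We prove that, once the target is in positive form, it cannot. The signs alone force both the tree structure and the unit weights. We also classify the functions that obey the non-strict version of the rule. They need a single additional gate, which has four inputs and is not a threshold function. These are structural results, and we claim no new sample bound.

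Read-once AND/OR formulas were characterized by Gurvich [4] and by Karchmer *et al.* [6], and Volkovich [13] characterized arithmetic read-once formulas by conditions on three variables at a time. These results do not admit majority gates. The closest work on threshold gates that we know is in matroid theory. Positive networks are the ports of 2-sums of uniform matroids, and excluded minors are known for ports [11] and for such matroids (see [2]). We do not use these theorems, and the additional gate lies outside their scope, since it is not a port. We borrow from Leontief [8] the use of ratios of partial derivatives to detect subfunctions, and from Wagner [14] the principle that negative correlation implies an exchange property. The key new step turns a single negative coinfluence into either a decomposition of the target or a copy of the additional gate.

## 2 DEFINITIONS

Let $f:\{0,1\}^n\to\{0,1\}$. A product distribution is given by $p_i=\Pr(x_i=1)$, and it is *nondegenerate* if $p\in(0,1)^n$. The probability $F(p)=\Pr(f=1)$ is a multilinear polynomial. We use the corresponding capital letter for other functions, and subscripts for partial derivatives. Thus $F_j$ is the *influence*
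$$\mathrm{Infl}(x_j)=\Pr(f=1\mid x_j=1)-\Pr(f=1\mid x_j=0).$$
Variables $x_i$ and $x_j$ *interact* if $F_{ij}$ is not the zero polynomial.

For distinct $i,j,k$, put $I(a,b)=\mathrm{Infl}(x_j\mid x_i=a,x_k=b)$. The coinfluence of [9] is $I(1,0)/I(0,0)-I(1,1)/I(0,1)$. We clear the denominators, which for monotone $f$ preserves the sign whenever the ratios are defined, and call *coinfluence* the polynomial
$$\Delta_j(i,k)\overset{\text{def}}{=}I(1,0)I(0,1)-I(1,1)I(0,0)=F_{ij}F_{jk}-F_jF_{ijk}.\tag{1}$$
The last equality holds because $F_j$ is bilinear in $p_i,p_k$. Since (1) is symmetric in $i$ and $k$, a triple has three coinfluences. For monotone $f$ and nondegenerate $p$, we have $\Delta_j(i,k)>0$ exactly when $x_i$ and $x_k$ are negatively correlated given that $x_j$ is pivotal. We consider two rules, each imposed on every triple under every nondegenerate product distribution.

*Strict rule:* The three coinfluences are all positive, or at least two of them are zero.

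*Weak rule:* If one coinfluence is negative, the other two are zero.

The strict rule implies the weak one. A polynomial that is negative at a point of $[0,1]^n$ is negative on an open subset of $(0,1)^n$. Hence the weak rule has the following consequence.

$(*)$ *If a coinfluence is negative somewhere on $[0,1]^n$, the other two coinfluences of its triple are the zero polynomial.*

A *positive perceptron* on $v$ inputs outputs 1 iff at least $t$ of them are 1, where $1\le t\le v$. It is *proper* if $1<t<v$, that is, if it is neither an OR nor an AND. The *selector* is the gate
$$z=x_1x_2\vee x_2x_3\vee x_3x_4 .$$
It equals $0,x_1,x_4,1$ when $(x_2,x_3)$ is $00,10,01,11$ respectively. A *read-once formula* is a tree of gates in which each variable appears at most once. A *$\mu$-perceptron network* is a read-once formula over perceptrons with weights in $\{-1,0,+1\}$ and arbitrary thresholds. Its depth is unrestricted.

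A *restriction* of $f$ is obtained by fixing some variables. Its coinfluences are those of $f$ on a face of $[0,1]^n$. The *subcube spanned* by two assignments consists of all assignments that agree with them wherever they agree with each other. The *dual* of $f$ is $1-f(\mathbf 1-\mathbf x)$. Its coinfluences at $p$ are those of $f$ at $\mathbf 1-p$. The dual of the selector is the selector with $x_1$ and $x_4$ interchanged.

For monotone $f$, a set $W$ of variables with $2\le|W|<n$ is a *module* [1] if $f=h(g(\mathbf x_W),\mathbf x_{\overline W})$ for some monotone $g$ and $h$. Equivalently, all nonconstant functions of $\mathbf x_W$ obtained by fixing $\mathbf x_{\overline W}$ coincide. A function with no module is *prime*.

## 3 THE CHARACTERIZATION

We begin with two reductions. (1) If no influence takes both signs on $(0,1)^n$, then by continuity $f$ is nondecreasing or nonincreasing in each variable. Complementing the variables of the second kind gives a monotone function, the *positive form* of $f$. Negative weights in a network can be pushed to the inputs [9], so the positive forms of nonconstant networks are the read-once formulas over positive perceptrons. (2) A triple containing an irrelevant variable has three zero coinfluences.

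In the lemmas we therefore assume that $f$ is monotone and depends on all its variables. Then $F_i>0$ on $(0,1)^n$ for every $i$. Our first lemma reduces the problem to prime functions.

**Lemma 1** *Let $f=h(g(\mathbf x_W),\mathbf x_{\overline W})$. A triple with exactly two variables in $W$ has two coinfluences that vanish identically. The sign patterns taken by the other triples under nondegenerate distributions are exactly those taken by the triples of $g$ and $h$. In particular, $f$ obeys either rule iff both $g$ and $h$ obey it.*

**Proof:** Let $0$ index the input of $h$ fed by $g$, and evaluate $H$ at $p_0=G$. For $i\in W$ we have $F_i=H_0G_i$, where $H_0$ involves only variables outside $W$. So if $i,j\in W$ and $k\notin W$, then $\Delta_i(j,k)=\Delta_j(i,k)=0$.

For a triple inside $W$, each coinfluence is $H_0^2$ times that of $g$. For a triple outside $W$, it equals that of $h$. If only $i$ lies in $W$, then
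$$\Delta_i(j,k)=G_i^2\,\Delta^h_0(j,k),\qquad \Delta_j(i,k)=G_i\,\Delta^h_j(0,k).$$
The factors $H_0$ and $G_i$ are positive, and $G$ takes every value in $(0,1)$. $\square$

**Lemma 2** *Under a nondegenerate distribution, all coinfluences of a proper perceptron are positive, and all those of an AND or an OR are zero. The selector obeys the weak rule but not the strict rule, and it has a negative coinfluence.*

**Proof:** The first part is the computation of [9]. Let $\pi_s$ be the probability that exactly $s$ of the $v-3$ inputs outside the triple are 1. Then $I(a,b)=\pi_{t-1-a-b}$, so each coinfluence equals $\pi_{t-2}^2-\pi_{t-1}\pi_{t-3}$. This is zero for $t=1$ and $t=v$. The polynomial $\sum_s\pi_s\xi^s$ has only real roots, so Newton's inequalities [5] give
$$\pi_s^2-\pi_{s-1}\pi_{s+1}\ \ge\ \pi_s^2/(s+1)\ >\ 0\qquad(0\le s\le v-3).\tag{2}$$

For the selector,
$$Z_1=p_2(1-p_3),\qquad Z_2=p_1(1-p_3)+p_3(1-p_4),$$
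and $Z_4,Z_3$ follow from the symmetry $1\leftrightarrow4$, $2\leftrightarrow3$. The triple $\{1,2,3\}$ has coinfluences $0,\ 1-p_4,\ p_4$. The triple $\{1,2,4\}$ has coinfluences $0,\ -p_3(1-p_3),\ 0$. The other two triples are their mirror images. $\square$

We must now show that no other prime function obeys the weak rule. We need two tools. The first is a known fact about multilinear polynomials (see [12]).

**Lemma 3** *$\Delta_k(i,j)$ is a nonzero polynomial iff $p_i$ and $p_j$ occur in the same irreducible factor of $F_k$.*

**Proof:** Since $F_k$ is multilinear, its irreducible factors involve disjoint sets of variables. By (1), $\Delta_k(i,j)=-F_k^2\,\partial_j(F_{ik}/F_k)$. This vanishes if $p_i$ does not occur in $F_k$. Otherwise $F_{ik}/F_k=\phi_i/\phi$, where $\phi$ is the irreducible factor containing $p_i$. This fraction is in lowest terms, so it depends on $p_j$ iff $\phi$ does. $\square$

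The second tool recognizes a module from signs alone.

**Lemma 4** *Let $2\le|W|<n$. If $F_{lm}F_{l'm}\ge0$ on $[0,1]^n$ for all $l,l'\in W$ and $m\notin W$, then $W$ is a module.*

**Proof:** Otherwise, two assignments $u,u'$ to $\mathbf x_{\overline W}$ give different nonconstant functions $g,g'$ of $\mathbf x_W$. Choose them at minimum Hamming distance. Every other assignment in the subcube they span then gives a constant function.

Suppose first that $u$ and $u'$ differ only in $x_m$, with $g\le g'$. The function $d=g'-g$ is Boolean and nonzero, and it vanishes at $\mathbf 0$ and $\mathbf 1$. Take a minimal point $a$ of $\{d=1\}$ and a maximal point $b\ge a$ of this set. Choose $l,l'$ with $a_l=1$ and $b_{l'}=0$. By monotonicity of $g$ and $g'$, we have $d=1$ on the subcube spanned by $a$ and $b$. On this subcube, therefore, $D_l\ge0$ with strict inequality at $a$, and $D_{l'}\le0$ with strict inequality at $b$. At its center $F_{lm}F_{l'm}=D_lD_{l'}<0$, a contradiction.

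Now suppose that $u$ and $u'$ differ in at least two variables, say with $u_m=1$ and $u'_m=0$. On the face they span,
$$F_{lm}=\alpha G_l-\alpha'G'_l ,$$
where $\alpha$ and $\alpha'$ are the probabilities that the other differing variables agree with $u$ and with $u'$. The ratio $\alpha/\alpha'$ takes every positive value. Hence
$$(\lambda G_l-G'_l)(\lambda G_{l'}-G'_{l'})\ge0\qquad\text{for all }\lambda>0 .$$
Taking $\lambda$ large shows that every variable relevant to $g'$ is relevant to $g$. Varying $\lambda$ then shows that, on $(0,1)^W$, the ratio $G'_l/G_l$ is the same for all variables $l$ relevant to $g$. This ratio does not involve $p_l$, for each such $l$, so it is constant. Both $G$ and $G'$ equal 0 at $\mathbf 0$ and 1 at $\mathbf 1$. Thus $G=G'$, again a contradiction. $\square$

The next lemma is the main step.

**Lemma 5** *A prime function that obeys the weak rule has the following property.*

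(N) *Whenever $x_i$ and $x_j$ interact, $\Delta_k(i,j)\ge0$ on $[0,1]^n$ for every other $k$.*

**Proof:** Suppose that $x_i$ and $x_j$ interact and that $\Delta_k(i,j)$ is negative somewhere. By $(*)$, both $\Delta_i(j,k)$ and $\Delta_j(i,k)$ vanish identically. By (1),
$$\frac{F_{ik}}{F_i}=\frac{F_{ijk}}{F_{ij}}=\frac{F_{jk}}{F_j}.$$
Call this rational function $\rho$. By lemma 3, $p_i$ and $p_j$ occur in one irreducible factor $\phi$ of $F_k$. In particular $\rho$ is not identically zero. Let $K$ be the set of variables of $\phi$, and put
$$W=\{\,l\in K:\ F_{lk}=\rho F_l\,\}.$$
Then $i,j\in W$ and $k\notin W$. We show that $W$ satisfies the hypothesis of lemma 4, which contradicts primality.

Fix $l,l'\in W$ and $m\notin W$. If $F_l/F_{l'}$ does not depend on $p_m$, then $F_{lm}/F_l=F_{l'm}/F_{l'}$, and so $F_{lm}F_{l'm}\ge0$. This settles the first two of the following cases.

*Case 1: $m\notin K$ (this includes $m=k$).* Here $F_l/F_{l'}=F_{lk}/F_{l'k}=\phi_l/\phi_{l'}$, which does not involve $p_m$.

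*Case 2: $m\in K$ and $\rho$ depends on $p_m$.* Let $\chi$ be the irreducible factor of $F_l$ containing $p_k$. Then $\rho=\chi_k/\chi$ in lowest terms, so $\rho$ determines $\chi$ up to a constant. Thus $\chi$ also divides $F_{l'}$. Since $p_m$ occurs in $\chi$, it occurs in neither $F_l/\chi$ nor $F_{l'}/\chi$.

*Case 3: $m\in K$ and $\rho$ does not depend on $p_m$.* Differentiating $F_{lk}=\rho F_l$ gives $F_{lkm}=\rho F_{lm}$. Therefore
$$\Delta_m(l,k)=F_{lm}E,\qquad\text{where }E=F_{mk}-\rho F_m .$$
The function $E$ is not identically zero, because $m\in K\setminus W$. By lemma 3, $\Delta_k(l,m)$ is a nonzero polynomial. So by $(*)$, $\Delta_m(l,k)$ is nowhere negative. The same holds for $l'$, and hence $F_{lm}F_{l'm}E^2\ge0$. As $E\ne0$ on a dense set, $F_{lm}F_{l'm}\ge0$ everywhere. $\square$

Property (N) passes to restrictions and to duals. It fails for the two functions
$$x_1\vee x_2(x_3\vee x_4)\qquad\text{and}\qquad\mathrm{MAJ}(x_1,x_2,x_3\vee x_4).\tag{3}$$
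Indeed, $x_3$ and $x_4$ interact in both, while $\Delta_1(3,4)$ equals $-p_2(1-p_2)$ in the first and $(1-p_2)(1-2p_2)$ in the second. We now see what happens when some pair does not interact.

**Lemma 6** *If $f$ has property (N) and two of its variables do not interact, then $f$ is the selector, up to a renaming of the variables.*

**Proof:** Call the two variables $x_1$ and $x_4$. Each assignment $y$ to the others leaves a function $s(y)\in\{0,x_1,x_4,1\}$, which is nondecreasing in $y$. Both variables are relevant, so we can choose $a,b$ with $s(a)=x_1$ and $s(b)=x_4$ at minimum distance. These assignments are incomparable. Restrict $y$ to the subcube they span. At every other point of it, $s(y)$ is a constant.

Suppose that two variables $x_j,x_k$ are 1 in $a$ and 0 in $b$. In the restriction, $F_1=\Pr(y=a)$, so $x_1$ and $x_k$ interact. Let $I(\cdot,\cdot)$ be the influence of $x_j$ given $(x_1,x_k)$, with the remaining free variables uniform. Then $I(1,0)=I(0,0)$ and $I(1,1)>I(0,1)$. Also $I(0,0)>0$, because $x_j$ is pivotal when $y=b$ and $x_4=0$. Thus $\Delta_j(1,k)<0$, contrary to (N).

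So exactly one variable, say $x_2$, is 1 in $a$ and 0 in $b$. Likewise exactly one, say $x_3$, is 1 in $b$ and 0 in $a$. The restriction is therefore the selector.

Suppose that $f$ has further variables. They are relevant, so two of their assignments that differ in a single variable $w$ give $z$ and some $g\ne z$. By duality we may assume that $w=0$ gives $z$, so that $g\ge z$. Let $s_{00},s_{10},s_{01}\in\{0,x_1,x_4,1\}$ be the values of $g$ when $(x_2,x_3)$ is $00,10,01$. If $s_{10}=x_1$ and $s_{01}=x_4$, then $s_{00}=0$ and $g=z$. By symmetry we may therefore assume $s_{10}=1$. Since $s_{00}\le s_{01}\in\{x_4,1\}$, the following cases are exhaustive.

| Case | Fix | Resulting restriction of $f$ |
|---|---|---|
| $s_{00}=0$ | $x_4=1$ | $x_3\vee x_2(x_1\vee w)$ |
| $s_{00}=1$ | $x_4=0$ | $w\vee x_2(x_1\vee x_3)$ |
| $s_{00}=s_{01}=x_4$ | $x_1=1$ | $x_2\vee x_4(x_3\vee w)$ |
| $s_{00}=x_4,\ s_{01}=1$ | $x_1=0$ | $\mathrm{MAJ}(w,x_3,x_2\vee x_4)$ |
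| $s_{00}=x_1,\ s_{01}=1$ | $x_4=0$ | $\mathrm{MAJ}(w,x_2,x_1\vee x_3)$ |

Each restriction is one of the functions (3), contrary to (N). $\square$

When all pairs interact, (N) says that no coinfluence is ever negative. This is where the unit weights come from.

**Lemma 7** *Let $n\ge2$, and suppose that $f$ is neither an OR nor an AND of two nonconstant functions on disjoint sets of variables. If all coinfluences of $f$ are nonnegative on $[0,1]^n$, then $f$ is a positive perceptron.*

**Proof:** We identify an assignment with its set of ones, and write $a+l$ and $a-k$ for adding and removing an element. A *minterm* is a minimal true set. Let
$$P_j=\{a\not\ni j:\ f(a)=0,\ f(a+j)=1\}.$$

*Step 1. If $a,b\in P_j$ and $k\in a\setminus b$, then $P_j$ contains $a-k$, or $a-k+l$ for some $l\in b\setminus a$.*

This is an exchange property of the kind found in [14], and we prove it directly. Among the points of $P_j$ that omit $k$ and lie in the subcube spanned by $a$ and $b$, let $c$ be closest to $a$. Restrict the variables other than $x_j$ to the subcube spanned by $a$ and $c$. There, $c$ is the only point of $P_j$ that omits $k$.

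If $a\setminus c$ contained some $i\ne k$, then at the center we would have $I(1,0)=0<I(1,1)I(0,0)$ for the pair $(x_i,x_k)$. This would make $\Delta_j(i,k)$ negative. If $c\setminus a$ contained two elements $l,l'$, take $p_k=\epsilon$ and the other free variables uniform. For the pair $(x_l,x_{l'})$ we would have $I(1,0),I(0,1)\le\epsilon$, while $I(1,1)I(0,0)=\Omega(\epsilon)$. This would make $\Delta_j(l,l')$ negative for small $\epsilon$. So $c$ has the required form.

*Step 2. All minterms have the same size $r\ge2$.*

Let $M\ni j$ be a minterm and put $a=M-j$, a minimal element of $P_j$. If $P_j$ has elements $b$ with $|b|<|a|$, choose one that minimizes $|b\setminus a|$. The set $b\setminus a$ is nonempty. Step 1, with $a$ and $b$ interchanged, makes it smaller without increasing $|b|$, a contradiction. Hence intersecting minterms have equal size. Since $f$ is not an OR, any two minterms are linked by a chain of intersecting ones, and their common size exceeds 1.

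Every true set of size $r$ is now a minterm, and step 1 gives:

(X) *If minterms $M,N$ intersect and $k\in M\setminus N$, then $M-k+l$ is a minterm for some $l\in N\setminus M$.*

In particular, any two minterms are linked by a chain of single exchanges.

*Step 3. If $N$ is a minterm and $j\notin N$, then $N-l+j$ is a minterm for some $l\in N$.*

Fix $j$, and call a minterm *good* if it contains $j$ or admits such an exchange. Some minterm contains $j$. So if the claim fails, there is a good minterm $N$ and a minterm $N'=N-u+v$ that is not good. Then $j\notin N'$. Also $j\notin N$, since otherwise $N=N'-v+j$. Hence $N-l+j$ is a minterm for some $l\in N$, and $l\ne u$ because $N'$ is not good.

Fix the variables of $N-u-l$ to 1, leave $j,u,l,v$ free, and fix the rest to 0. In this restriction the pairs $ju,ul,lv$ are true, while $jl$, $jv$ and all singletons are false. With $p_u=1/2$, the influence of $x_l$ given $(x_j,x_v)$ satisfies $I(1,0)=0$ and $I(0,0)=I(1,1)=1/2$. Thus $\Delta_l(j,v)<0$, a contradiction.

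*Step 4. Every false set has fewer than $r$ elements.*

Suppose that $B$ is a maximal false set with $|B|\ge r$. Take $k\notin B$ and a minterm $M=a+k$ with $a\subseteq B$. Since $|a|=r-1$, we can choose $j\in B\setminus a$ and $m\in a$.

The dual of $f$ satisfies the hypotheses of the lemma, and its minterms are the complements of the maximal false sets of $f$. Step 3 for the dual gives $l\notin B$ such that $B-j+l$ is false. So $a+l$ is false, and $l\ne k$.

The true set $B+l$ contains a minterm. By step 3, it contains a minterm $N$ with $m\in N$. Now $M$ and $N$ intersect and $k\notin N$. By (X), $a+l'$ is true for some $l'\in B+l$. But $a+l'$ either lies in $B$ or equals $a+l$, a contradiction.

By steps 2 and 4, $f=1$ iff at least $r$ variables are 1. $\square$

We can now assemble the classification.

**Theorem 1** *Let $f$ be a nonconstant monotone Boolean function.*

1. *$f$ obeys the weak rule iff it is a read-once formula over positive perceptrons and selectors.*
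2. *$f$ obeys the strict rule iff it is a read-once formula over positive perceptrons.*

*Consequently, an arbitrary Boolean function is a $\mu$-perceptron network with weights in $\{-1,0,+1\}$ iff none of its influences changes sign and its positive form obeys the strict rule.*

**Proof:** These formulas obey the respective rules by lemmas 1 and 2.

Conversely, let $f$ obey the weak rule. By repeatedly splitting off modules, write $f$ as a read-once formula over prime gates. Each gate obeys the weak rule by lemma 1. A gate with at most two inputs is a positive perceptron. A larger gate has property (N) by lemma 5. If two of its inputs do not interact, it is the selector by lemma 6. Otherwise its coinfluences are all nonnegative. Being prime with at least three inputs, it is not an OR or an AND of functions on disjoint sets. So it is a positive perceptron by lemma 7.

If $f$ obeys the strict rule, so does every gate, and lemma 2 excludes the selector. The last assertion follows from the two initial reductions. $\square$

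**Theorem 2** *Let $f$ be monotone and depend on all of its $n\ge3$ variables. Each condition below refers to all nondegenerate product distributions.*

1. *All coinfluences are positive iff $f$ is a proper perceptron.*
2. *All coinfluences are nonnegative iff $f$ is an OR or an AND of one or more positive perceptrons on disjoint sets of variables.*

**Proof:** If all coinfluences are positive, then $f$ is prime by lemma 1. Part 1 thus follows from theorem 1 and lemma 2.

If all coinfluences are nonnegative, then $f$ obeys the weak rule. By lemmas 1 and 2 its formula contains no selector. Merge adjacent OR gates and adjacent AND gates. No restriction of $f$ is one of the functions (3) or the dual of one.

Every gate other than an AND restricts to an OR of two inputs, and dually. A proper perceptron restricts to the majority of any three of its inputs. So if a proper perceptron had a gate as a child, we would obtain the second function of (3) or its dual. Hence only OR and AND gates have gates as children. A path of three gates would then give the first function of (3) or its dual. So $f$ has the stated form.

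Conversely, let $f$ be an AND of perceptrons on disjoint blocks; the case of an OR is dual. The polynomial $F_j$ factors over the blocks, so $\Delta_j(i,k)=0$ unless $i$ and $k$ share a block. If $j$ is also in that block, lemma 2 applies. If not, $\Delta_j(i,k)$ is a positive multiple of $\tau_{t-1}^2-\tau_t\tau_{t-2}$. Here $t$ is the threshold of the block, and $\tau_s$ is the probability that at least $s$ of its other variables are 1. This quantity is nonnegative, because the tail sums of a log-concave distribution are log-concave [7]. $\square$

Part 1 shows that the restriction on weights in [9] is inherent in the sibling test. A monotone gate that passes this test under all nondegenerate product distributions, whether given by real weights or in any other way, computes a unit-weight threshold.

Finally, the distributions in theorem 1 cannot be confined to $[\epsilon,1-\epsilon]^n$ for a fixed $\epsilon>0$. Let $n=2t-1\ge5$, and let $f$ be majority with one minterm made false. This $f$ restricts to the second function of (3), so one of its coinfluences is negative somewhere.

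Now let $p\in[\epsilon,1-\epsilon]^n$. In each determinant (1), a single entry differs from that of majority. The difference is the probability $\eta$ of one assignment to the other $n-3$ variables, having $s\in[t-3,t]$ ones. That assignment admits $n/2-O(1)$ disjoint swaps of a one with a zero, each multiplying its probability by at least $\epsilon^2$. Hence
$$\eta\le(1+\epsilon^2)^{-n/2+O(1)}\pi_s .$$
Consecutive values of $\pi$ are within a factor $n/\epsilon$ of each other. So by (2), for large $n$ all coinfluences of $f$ are positive throughout $[\epsilon,1-\epsilon]^n$. Thus $f$ obeys the strict rule on these distributions, yet it violates $(*)$ and is not a $\mu$-perceptron network.
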